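\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Worst-Case Performance Guarantees for Adaptive Control of Switched Linear Systems without Matching Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how large a transient an adaptive controller for a switched linear system must tolerate when no matching condition is available. The plant evolves in continuous time. It has $n$ states, $s$ unknown subsystems with matrices of norm at most one, and unmatched disturbances of known size. The state and the switching signal are measured, and the switching is worst-case with dwell time $\tau\ge1$. The only further assumption is that some unknown linear feedback gains achieve a known peak gain $\gamma$. We construct controllers that bound the state and the input, and we prove lower bounds for all deterministic controllers. For $\tau=\gamma^\beta$ with $0\le\beta<1$ and at least $n-2$ inputs, the best possible bound is $(\gamma/\tau)^{(1+o(1))sn}$, and its supremum over $s$ is $\exp((\gamma/\tau)^{(1+o(1))n})$. Here $\gamma$ tends to infinity first, followed by the remaining size parameters. For $\tau\ge\gamma$, the bound is polynomial in $\gamma$, uniformly in $s$. The lower bounds hold even for plants whose nominal gains need no dwell time. In contrast, with a known matched reference model the nominal bound can be approached arbitrarily closely.
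\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec: intro}

Piecewise affine (PWA) and switched linear models describe plants that operate in several regimes. When their parameters are uncertain, a controller has to learn each subsystem while that subsystem is active. In a constrained application, it also has to keep the state and the input within given limits during the learning process.

Model reference adaptive control (MRAC) is the standard approach to such plants. Stability has been established with common Lyapunov functions \citep{dibernardo}, under dwell time constraints \citep{sang,kersting}, and in the presence of disturbances \citep{yuan}. Bounds on the transient are the subject of prescribed performance control \citep{bechlioulis} and set-theoretic MRAC \citep{arabi}. \citet{liu} obtained such bounds for PWA systems with unmatched disturbances. Their design multiplies an auxiliary performance bound by a fixed factor at every switch, and a dwell time lets the bound shrink again.

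The MRAC designs above rest on matching equations: suitable gains must turn each subsystem into a \emph{known} reference subsystem. The designer therefore knows Lyapunov functions of the ideal closed loop in advance. This raises two questions. Which performance can be guaranteed if good gains are only known to exist? And is a dwell time an artifact of the analysis, or does adaptation itself require one?

Without matching, a time-invariant plant can be stabilized by searching through controllers \citep{martensson,fu,cusumano}. The resulting gain bounds can be doubly exponential in the dimension, and \citet{chen2021robust} improve them to a single exponential for fully actuated plants. Other methods select models that are consistent with the data \citep{karafyllis,yu}. In discrete time, \citet{chenhazan} prove that a cost exponential in the dimension is unavoidable, and \citet{ho} finds the optimal peak for a scalar plant. These two limits already occur for fully actuated plants, because a discrete-time controller reacts one step late. For unknown switched plants, \citet{rotulo} stabilize controllable subsystems under slow switching, and \citet{chekan} estimate safe dwell times in a linear-quadratic setting. We are not aware of a result that determines how the best guarantee depends on the dwell time and on the number of subsystems.

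We determine this dependence to leading order in the exponent. Consider continuous-time plants with $n$ states, $s$ subsystems of norm at most one, measured state and switching signal, and worst-case switching with dwell time $\tau\ge1$. Assume that unknown linear gains achieve the peak gain $\gamma$, and let $\rho_s^*$ be the best bound on state and input that a deterministic adaptive controller can guarantee. For $\tau=\gamma^\beta$, $0\le\beta<1$, and at least $n-2$ inputs, we prove
\begin{equation}
\label{eqn: law}
\rho_s^*=\Big(\frac{\gamma}{\tau}\Big)^{(1+o(1))sn},\qquad
\sup_s\rho_s^*=\exp\Big(\Big(\frac{\gamma}{\tau}\Big)^{(1+o(1))n}\Big).
\end{equation}
The limit $\gamma\to\infty$ is taken first. Corollary \ref{cor: main} bounds the remaining error terms, which vanish as $s,n\to\infty$ in the first formula and as $n\to\infty$ in the second.

The first formula says that, to leading order, every direction of every subsystem costs one reset of the performance bound by the factor $\gamma/\tau$. The second says that a doubly exponential transient is unavoidable if the number of subsystems is unrestricted. Both effects disappear for $\tau\ge\gamma$, where the bound is polynomial in $\gamma$ and independent of $s$. The plants in the lower bound can be controlled under arbitrary switching when their parameters are known, so this dwell time is required by adaptation itself. We also show that there is no loss at all under matching. The obstruction is therefore different from the reaction delay of discrete time.

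Several tools are borrowed. The multiplicative reset comes from \citet{liu}, although we apply it when the controller learns something rather than at every switch. Large probing inputs, and an adversary that fixes the plant only on the directions already visited, appear in \citet{chenhazan}. Counting updates by a Gram determinant is familiar from \citet{abbasi}, and reachable sets are standard invariant sets \citep{blanchini}.

Section \ref{sec: pre} states the problem and treats the matched case. Sections \ref{sec: method} and \ref{sec: many} present the two controllers, and Section \ref{sec: lower} gives the lower bound and proves (\ref{eqn: law}).

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\Ball$ is the closed unit ball of $\R^n$. The letters $c$ and $C$ denote positive constants that depend only on the numbers of states and inputs. They may change from line to line.

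\section{Preliminaries and Problem Statement}
\label{sec: pre}

Consider a PWA plant $\dot x=A_\sigma x+B_\sigma u_p+f_\sigma+d_p$, where $\sigma(t)\in\mathcal I=\{1,\dots,s\}$ is the index of the active region. Given a reference state $x_m$ and a reference input $u_m$, the deviations $e=x-x_m\in\R^n$ and $u=u_p-u_m\in\R^p$ satisfy
\begin{equation}
\label{eqn: plant}
\dot e=A_\sigma e+B_\sigma u+d=\Theta_\sigma z+d,\qquad z=(e,u),\quad \Theta_i=[A_i\ \ B_i].
\end{equation}
The term $d=A_\sigma x_m+B_\sigma u_m+f_\sigma+d_p-\dot x_m$ collects the disturbance and the mismatch of the reference. We take (\ref{eqn: plant}) as the plant and assume that bounds on $\Theta_i$, $e(0)$ and $d$ are known. After scaling time and amplitude, they read
\begin{equation}
\label{eqn: norm}
\|\Theta_i\|\le1,\qquad \|e(0)\|\le1,\qquad \|d(t)\|\le1.
\end{equation}
The disturbance is measurable and otherwise arbitrary. The signal $\sigma$ is right-continuous, and its switching instants satisfy $t_{k+1}-t_k\ge\tau\ge1$ with $t_0=0$. The last interval may be infinite.

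Let $\gamma\ge1$. A plant with $\|\Theta_i\|\le1$ is called \emph{admissible} if there exist nominal gains $K_i$ such that $u=K_\sigma e$ gives
\begin{equation}
\label{eqn: nominal}
\|z(t)\|\le\gamma\Big(\|e(t')\|+\sup_{[t',t]}\|d\|\Big),\qquad t\ge t'\ge0,
\end{equation}
for all initial states, all bounded disturbances and all switching signals with dwell time $\tau$. A single subsystem $\Theta=[A\ \ B]$ with $\|\Theta\|\le1$ and a gain $K$ that satisfies (\ref{eqn: nominal}) form an \emph{admissible pair}. For such a pair we write $A_c=A+BK$. Then
\begin{equation}
\label{eqn: pair}
\|K\|\le\gamma,\qquad\|A_c\|\le\gamma,\qquad \mathrm{Re}\,\lambda\le-\frac1{2\gamma}\ \text{ for every eigenvalue $\lambda$ of $A_c$}.
\end{equation}
The first two bounds follow from (\ref{eqn: nominal}) with $t=t'$. The matrix $A_c$ is Hurwitz because all bounded disturbances give bounded responses. Sinusoidal disturbances then show $\|(\mathrm i\omega I-A_c)^{-1}\|\le2\gamma$, and $\omega=\mathrm{Im}\,\lambda$ gives the last bound.

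A \emph{controller} is a deterministic causal map from the measured signals $e$ and $\sigma$ to a locally bounded measurable input. It may depend on $n,p,s,\gamma,\tau$, but not on the plant. It \emph{guarantees} $\rho$ if, for every admissible plant, every switching signal with dwell time $\tau$ and all data satisfying (\ref{eqn: norm}), closed-loop solutions exist, can be continued to $[0,\infty)$, and satisfy $\|z(t)\|\le\rho$ for all $t$.

\begin{problem}
Determine the infimum $\rho_s^*$ of the bounds that a controller can guarantee, and determine $\rho_\infty^*=\sup_s\rho_s^*$.
\end{problem}

\begin{remark}
The upper bounds below are proved trajectory by trajectory. They therefore apply to state-dependent switching along every solution that respects the dwell time. As in \citet{liu}, the controller does not enforce the dwell time.
\end{remark}

With known parameters, (\ref{eqn: nominal}) guarantees $2\gamma$. For comparison, we first record that matching makes the same bound available to an adaptive controller. The proof in \ref{apd: matched} is a fast search through candidate gains in the spirit of \citet{fu}.

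\begin{proposition}
\label{thm: matched}
Let matrices $A_{mi}$, $i\in\mathcal I$, be known. Restrict the problem to admissible plants whose nominal gains satisfy $A_i+B_iK_i=A_{mi}$. For every $\kappa>0$, some controller guarantees $2\gamma+\kappa$ for all these plants.
\end{proposition}

\section{Adaptive Control Design}
\label{sec: method}

We now drop the matching condition. We first find the price of changing the nominal gains. We then show that a subsystem can be probed without paying this price, and finally count the changes.

\subsection{Auxiliary Performance Bound}

Define the reset factor
\begin{equation}
\mu=1+n2^n\frac{\gamma}{\tau}.
\end{equation}
For an admissible plant with fixed nominal gains, let
\begin{equation*}
\mathcal F=\{\exp((A_i+B_iK_i)t): i\in\mathcal I,\ t\ge\tau\}.
\end{equation*}
Let $\mathcal D$ be the set of all finite sums $w_0+F_1w_1+\dots+F_1\cdots F_jw_j$ with $F_l\in\mathcal F$ and $w_l\in\Ball$.

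\begin{lemma}
\label{thm: invariant}
We have $\Ball\subset\mathcal D\subset\mu\Ball$ and $F\mathcal D+\Ball\subset\mathcal D$ for all $F\in\mathcal F$. In particular, $\|F\|\le\mu$.
\end{lemma}

\begin{proof}
Only $\mathcal D\subset\mu\Ball$ needs an argument. Let $A_c=A_i+B_iK_i$ and $h\in[0,\tau/n]$. The eigenvalues of $\exp(A_ch)$ lie in the closed unit disc, so the Cayley--Hamilton theorem gives
\begin{equation*}
I=\sum_{j=1}^n a_j(h)\exp(-jA_ch),\qquad |a_j(h)|\le\binom nj,
\end{equation*}
with continuous real coefficients. Average over $h$ and substitute $t'=jh$ in the $j$-th term. This yields a scalar function $a$ with $|a|\le n2^n/\tau$ and $\int_0^\tau a(t')\exp(-A_ct')\,\mathrm dt'=I$. Hence
\begin{equation*}
\exp(A_ct)w=\int_0^\tau\exp(A_c(t-t'))\,a(t')w\,\mathrm dt',\qquad t\ge\tau.
\end{equation*}
A jump $w\in\Ball$ at the beginning of a dwell interval thus has the same final effect as a disturbance of size $n2^n/\tau$ during that interval. Consequently, $F_1w_1+\dots+F_1\cdots F_jw_j$ is reached by the nominal closed loop from zero with a disturbance of this size. By (\ref{eqn: nominal}), its norm is at most $\mu-1$.
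\end{proof}

The controller will maintain an auxiliary performance bound $\epsilon$ and an admissible model with nominal gains. It keeps $e(t_k)$ in $\epsilon\hat{\mathcal D}$, where $\hat{\mathcal D}$ is the set associated with the model. By Lemma \ref{thm: invariant}, the reset $\epsilon\mapsto\mu\epsilon$ restores this inclusion after any change of the model.

\subsection{Adaptation Laws}

Consider a dwell interval $[t_k,t_{k+1})$ with active subsystem $\Theta=[A\ \ B]$ and entry state $e_k=e(t_k)$. The interval begins with an \emph{experiment}. We divide $[t_k,t_k+\frac12)$ into $p+1$ equal parts and apply the constant inputs $0,\epsilon b_1,\dots,\epsilon b_p$, where $b_1,\dots,b_p$ is the standard basis of $\R^p$.

A matrix $\hat\Theta=[\hat A\ \ \hat B]$ with $\|\hat\Theta\|\le1$ is \emph{consistent} with the experiment if
\begin{equation*}
\Big\|e(t)-e(t')-\hat\Theta\int_{t'}^tz\Big\|\le t-t',\qquad t_k\le t'\le t\le t_k+\tfrac12.
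\end{equation*}
The true subsystem is always consistent. Write $\Delta=\Theta-\hat\Theta=[\Delta_A\ \ \Delta_B]$. We say that $\hat\Theta$ has \emph{accuracy} $\theta$ on this interval if
\begin{equation}
\label{eqn: accuracy}
\|\Delta_AA^je_k\|\le\theta\epsilon,\qquad\|\Delta_AA^jB\|\le\theta,\qquad\|\Delta_B\|\le\theta,\qquad 0\le j<n.
\end{equation}
This does not require $\Delta$ to be small.

\begin{lemma}
\label{thm: experiment}
There is a constant $c_1\ge2$, depending only on $n$ and $p$, such that every consistent $\hat\Theta$ has accuracy $c_1/\epsilon$.
\end{lemma}

The proof is given in \ref{apd: experiment}.

At time $t_k+\frac12$, the controller selects an admissible pair $(\hat\Theta,\hat K)$ and sets $\hat A_c=\hat A+\hat B\hat K$. It computes a solution $z^r=(e^r,u^r)$ of $\dot e^r=\hat\Theta z^r$, $e^r(t_k)=e_k$, whose input agrees with the experiment up to $t_k+\frac12$ and which satisfies
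\begin{equation}
\label{eqn: reference}
e^r(t)=\exp(\hat A_c(t-t_k))e_k,\qquad u^r(t)=\hat Ke^r(t),\qquad t\ge t_k+1.
\end{equation}
Thus $z^r$ undoes the experiment and rejoins the nominal trajectory that starts at $e_k$. Until the next switch, the input is
\begin{equation}
\label{eqn: controller}
u=u^r+\hat K(e-e^r).
\end{equation}

\begin{lemma}
\label{thm: emulation}
A solution $z^r$ with these properties exists. It can be chosen so that the following holds with $\Gamma=c_2\gamma^{2n+4}$, where $c_2\ge48$ depends only on $n$ and $p$. If $\epsilon\ge\Gamma$, $\|e_k\|\le\mu\epsilon$, and $\hat\Theta$ has accuracy $1/\Gamma$, then $\|z\|\le C\gamma^2\epsilon$ on $[t_k,t_{k+1})$. If moreover $t_{k+1}$ is finite, then
\begin{equation}
\label{eqn: exit}
\|e_{k+1}-\exp(\hat A_c(t_{k+1}-t_k))e_k\|\le\epsilon/2.
\end{equation}
\end{lemma}

The proof is given in \ref{apd: emulation}.

It remains to specify the selection of the model. Fix an integer $1\le r\le n$ and put
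\begin{equation}
\label{eqn: eps0}
\Gamma_1=c_1\sqrt{3n}\,\Gamma,\qquad\epsilon_0=(2\mu\Gamma_1)^{1+n/r}.
\end{equation}
Initially, $\epsilon=\epsilon_0$ and $G_i=I$ for all $i\in\mathcal I$. At each $t_k$, with $i=\sigma(t_k)$, the controller proceeds as follows.
\begin{enumerate}
\item If $e_k^TG_i^{-1}e_k>(\epsilon/\Gamma_1)^2$, it \emph{stores} $e_k$ by replacing $G_i$ with $G_i+e_ke_k^T$.
\item If $e_k$ was stored, or if subsystem $i$ is active for the first time, it \emph{resets} $\epsilon$ to $\mu\epsilon$.
\item It performs the experiment. After a reset, it selects an admissible model, with nominal gains, whose subsystems are consistent with all their experiments so far. Otherwise it keeps its model and gains.
\item It applies (\ref{eqn: controller}) with the $i$-th pair of the model.
\end{enumerate}
The selection is always possible because the true plant qualifies.

\subsection{Stability Analysis}

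\begin{theorem}
\label{thm: upper}
Let $\gamma,\tau\ge1$ and $1\le r\le n$. For every admissible plant, the controller above performs at most $s(n+r)$ resets, and it shows that
\begin{equation}
\rho_s^*\le C\gamma^{16n^2/r}\mu^{s(n+r)}.
\end{equation}
\end{theorem}

\begin{proof}
We prove by induction that $\|e_k\|\le\mu\epsilon$, where $\epsilon$ is the value before a possible reset at $t_k$, and that $e_k\in\epsilon\hat{\mathcal D}$ for $k\ge1$. The claim holds at $t_0$, where a reset always occurs. Assume that it holds up to $t_k$.

\textit{Step 1: number of resets.} Suppose that $n+r$ states have been stored for subsystem $i$ by time $t_k$. Denote the first $n+r$ of them by $\xi_1,\dots,\xi_{n+r}$. Let $\epsilon_1\le\dots\le\epsilon_{n+r}$ be the bounds just after the corresponding resets, so that $\|\xi_j\|\le\epsilon_j$. Put $X=[I\ \ \xi_1\ \cdots\ \xi_{n+r}]$. The storage rule and the identity $\det(G+\xi\xi^T)=(1+\xi^TG^{-1}\xi)\det G$ give
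\begin{equation*}
\det(XX^T)>\prod_{j=1}^{n+r}\Big(\frac{\epsilon_j}{\mu\Gamma_1}\Big)^2.
\end{equation*}
The Cauchy--Binet formula and Hadamard's inequality give
\begin{equation*}
\det(XX^T)\le\binom{2n+r}{n}\prod_{j>r}\epsilon_j^2\le4^{n+r}\prod_{j>r}\epsilon_j^2.
\end{equation*}
It follows that $\epsilon_1\cdots\epsilon_r<(2\mu\Gamma_1)^{n+r}=\epsilon_0^r$, which is impossible. Each subsystem therefore has at most $n+r-1$ stored states and causes at most $n+r$ resets.

\textit{Step 2: accuracy.} If there is a reset at $t_k$, Lemma \ref{thm: experiment} gives accuracy $c_1/\epsilon\le1/\Gamma$.

Otherwise, write $G_i=XX^T$, where the at most $3n$ columns of $X$ are those of $I$ and the stored states. Since $e_k$ was not stored, $e_k=Xa$ with $a=X^TG_i^{-1}e_k$ and $\|a\|\le\epsilon/\Gamma_1$. The current model is consistent with the experiments at all earlier resets. Hence every column $\xi$ of $X$ satisfies $\|\Delta_AA^j\xi\|\le c_1$ for $j<n$. For stored states this is Lemma \ref{thm: experiment}, and for the columns of $I$ it follows from $\|\Delta\|\le2$. Therefore
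\begin{equation*}
\|\Delta_AA^je_k\|\le c_1\sqrt{3n}\,\epsilon/\Gamma_1=\epsilon/\Gamma.
\end{equation*}
The experiment at the first activation of subsystem $i$ bounds the other quantities in (\ref{eqn: accuracy}) by $c_1/\epsilon_0\le1/\Gamma$. The model thus has accuracy $1/\Gamma$ in both cases.

\textit{Step 3: invariance.} After a reset, $e_k\in\epsilon\Ball\subset\epsilon\hat{\mathcal D}$ for the new bound and model. Without a reset, $e_k\in\epsilon\hat{\mathcal D}$ by the induction hypothesis. Lemma \ref{thm: emulation} applies, and (\ref{eqn: exit}) together with Lemma \ref{thm: invariant} gives $e_{k+1}\in\epsilon\hat{\mathcal D}\subset\mu\epsilon\Ball$. This completes the induction.

Lemma \ref{thm: emulation} now yields $\|z\|\le C\gamma^2\epsilon_0\mu^{s(n+r)}$ at all times. Since $\mu\le C\gamma$, we have $\epsilon_0\le C\gamma^{(2n+5)(1+n/r)}$. Finally, $2+(2n+5)(1+n/r)\le16n^2/r$.
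\end{proof}

\begin{remark}
The controller uses no controllability, no persistent excitation and no knowledge of the control directions. Its model selection is a nonconvex problem. Neither this controller nor the next one is claimed to be computationally efficient.
\end{remark}

\section{Adaptive Control with Arbitrarily Many Subsystems}
\label{sec: many}

The bound of Theorem \ref{thm: upper} grows without limit in $s$. If a new subsystem can appear at every switch, stored parameters are of no use. The next controller learns the common set $\mathcal D$ instead. It is an online variant of the elimination of states that cannot be kept in a target set \citep{bertsekas}.

\begin{theorem}
\label{thm: many}
Let $\gamma,\tau\ge1$. A single controller, which uses the switching instants but neither $s$ nor the index of the active subsystem, shows that
\begin{equation}
\rho_\infty^*\le C\gamma^{2n+6}\,(2\mu)^{2(4\sqrt n\,\mu)^n}.
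\end{equation}
\end{theorem}

\begin{proof}
Partition $\R^n$ into half-open cubes of side $1/(2\sqrt n)$, and hence of diameter $1/2$. The controller keeps a list $\mathcal S$ of cubes. Initially, it consists of all cubes contained in $\mu\Ball$, of which there are at most $(4\sqrt n\,\mu)^n$. The initial auxiliary bound is $\epsilon=c_1\Gamma$.

On each dwell interval, the controller performs the experiment. It then looks for a consistent admissible pair such that, for every $t\ge\tau$,
\begin{equation}
\label{eqn: safe}
\text{all cubes that meet }\exp(\hat A_ct)\frac{e_k}{\epsilon}+\frac12\Ball\text{ belong to }\mathcal S.
\end{equation}
If there is such a pair, it is used in (\ref{eqn: controller}). Otherwise, the controller uses any consistent admissible pair, deletes the cube containing $e_k/\epsilon$ from $\mathcal S$, and resets $\epsilon$ to $4\mu^2\epsilon$ at $t_{k+1}$.

Let $\mathcal D$ be the set associated with the true plant, and call a cube \emph{good} if it is contained in $\mathcal D$. We claim that at every $t_k$ the list contains all good cubes and the cube of $e_k/\epsilon$. Every cube that meets $\frac12\Ball$ is good, since $\Ball\subset\mathcal D$. Together with $\mathcal D\subset\mu\Ball$, this proves the claim at $t_0$.

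Suppose that the claim holds at $t_k$. Then $\|e_k\|\le\mu\epsilon$. By Lemma \ref{thm: experiment}, the selected pair has accuracy $1/\Gamma$, so Lemma \ref{thm: emulation} applies.

\textit{Case 1: a pair satisfying (\ref{eqn: safe}) is found.} By (\ref{eqn: exit}), the cube of $e_{k+1}/\epsilon$ belongs to $\mathcal S$, and the list is unchanged.

\textit{Case 2: there is no such pair.} Suppose that the cube of $e_k/\epsilon$ were good. Lemma \ref{thm: invariant} would give $Fe_k/\epsilon+\Ball\subset\mathcal D$ for every $F\in\mathcal F$. All cubes meeting $Fe_k/\epsilon+\frac12\Ball$ would then be good, so the true pair would satisfy (\ref{eqn: safe}), a contradiction. Hence the deleted cube is not good. Lemma \ref{thm: invariant}, applied to the selected pair, and (\ref{eqn: exit}) give $\|e_{k+1}\|\le(\mu^2+\frac12)\epsilon\le2\mu^2\epsilon$. After the reset, $e_{k+1}/\epsilon$ lies in $\frac12\Ball$ and therefore in a good cube.

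This proves the claim. Every reset deletes a cube, so there are at most $(4\sqrt n\,\mu)^n$ resets. The theorem follows from the estimate $\|z\|\le C\gamma^2\epsilon$ of Lemma \ref{thm: emulation}.
\end{proof}

\section{Worst-Case Example}
\label{sec: lower}

We now show that both controllers are optimal to leading order when there are enough inputs. In the example, one subsystem lets the controller choose a direction in the state space. The other subsystems amplify the state, except along one hidden direction that is harmless for all of them. A controller that knows this direction needs no dwell time. An adaptive controller has to search for it, and each activation tests only one direction of one subsystem.

\begin{theorem}
\label{thm: lower}
Let $\gamma,\tau\ge1$ and $s\ge2$. Let $q$ and $r$ be integers with $2\le q<n$ and $1\le r\le m$, where $m=\min\{p,n-q\}$. Put $T=\max\{\tau,2\gamma^{1/q}\}$. Then
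\begin{equation}
\label{eqn: lower}
\rho_s^*\ge\Big(\frac{c\,\gamma}{s^{1/r}\,T}\Big)^{(s-1)(m+1-r)}.
\end{equation}
The bound holds even if $d=0$, the switching signal is periodic and known in advance, and the nominal gains satisfy (\ref{eqn: nominal}) under arbitrary switching.
\end{theorem}

\begin{proof}
\textit{Step 1: the plants.} The state consists of $v=(v_0,\xi)\in\R\times\R^m$, of scalars $y_1,\dots,y_{q-1}$, and of $n-m-q$ unused coordinates that decay at rate $1/T$. Only $m$ inputs act on the plant, and we denote them by $u$. Omitting $d$, subsystem $s$ is
\begin{equation}
\label{eqn: choose}
T\dot v_0=-v_0+y_{q-1},\qquad T\dot\xi=-\xi+u,\qquad T\dot y=-y.
\end{equation}
Subsystem $j<s$ is
\begin{equation}
\label{eqn: amplify}
T\dot v=-v,\qquad T\dot y_1=-y_1+g\,\ell_j^Tv,\qquad T\dot y_i=-y_i+g\,y_{i-1}\quad(2\le i<q),
\end{equation}
where $g\ge1$ and $\ell_j\in\R^{m+1}$. Suppose that there is a vector $v^*=(1,\xi^*)$ with
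\begin{equation}
\label{eqn: hidden}
\|\xi^*\|\le1,\qquad\|\ell_j\|\le1,\qquad\ell_j^Tv^*=0\quad\text{for all }j<s.
\end{equation}

Take the nominal law $u=\xi^*y_{q-1}$ in subsystem $s$ and $u=0$ otherwise. Consider any switching signal, and let $\omega=\|e(t')\|+\sup_{[t',t]}\|d\|$. In every subsystem, $w=\xi-\xi^*v_0$ satisfies $\dot w=-w/T$ up to a disturbance of norm at most $2\|d\|$. Hence $\|w\|\le2T\omega$ on $[t',t]$. Since $\ell_j^Tv=\ell_j^T(0,w)$, induction along the chain gives $|y_i|\le(i+2)g^iT\omega$. It follows that $\|v\|\le T\omega+\sqrt2\sup|y_{q-1}|$ and $\|u\|\le|y_{q-1}|$. Altogether,
\begin{equation*}
\|z(t)\|\le c_3Tg^{q-1}\omega,
\end{equation*}
with $c_3\ge1$ depending only on $n$.

Choose $g$ by $g^{q-1}=\gamma/(c_3T)$. We may assume $g\ge1$, because otherwise (\ref{eqn: lower}) with $c\le1/c_3$ follows from $\rho_s^*\ge1$. The definition of $T$ gives $T\ge2$ and $g\le T/2$. Thus $\|\Theta_s\|\le2/T\le1$ and $\|\Theta_j\|\le(1+g)/T\le1$. Every plant satisfying (\ref{eqn: hidden}) is therefore admissible, even under arbitrary switching.

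\textit{Step 2: hiding the direction.} Let $R=m+1-r$ and $\delta=c\,s^{-1/r}\le1/2$ with a small constant $c$. We claim that, for any subspaces $L_1,\dots,L_{s-1}\subset\R^{m+1}$ of dimension at most $R$, there is a plant satisfying (\ref{eqn: hidden}) and
\begin{equation}
\label{eqn: agree}
\ell_j^Tv=\delta v_0\qquad\text{for all }v\in L_j,\ j<s.
\end{equation}
Each $L_j$ has codimension at least $r$. The points of the unit sphere within distance $2\delta$ of $L_j$ therefore form a fraction at most $C\delta^r$ of the sphere. If $c$ is small, these $s-1$ sets do not cover the cap $\{v_0\ge1/\sqrt2\}$. Take an uncovered point of the cap and divide it by its first coordinate. This gives $v^*=(1,\xi^*)$ with $\|\xi^*\|\le1$, whose component $\nu_j$ orthogonal to $L_j$ has $\|\nu_j\|\ge2\delta$ for every $j$. The vectors
\begin{equation*}
\ell_j=\delta\Big((1,0)-\frac{\nu_j}{\|\nu_j\|^2}\Big)
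\end{equation*}
satisfy (\ref{eqn: hidden}) and (\ref{eqn: agree}).

\textit{Step 3: an indistinguishable unstable plant.} Call the system (\ref{eqn: choose})--(\ref{eqn: amplify}) with $\ell_j=\delta(1,0)$ for all $j$ the \emph{decoy}. It need not be admissible. Let $d=0$ and $y_{q-1}(0)=1$, with all other initial coordinates zero. Use the periodic switching sequence
\begin{equation*}
s,\ 1,\ s,\ 2,\ \dots,\ s,\ s-1,
\end{equation*}
in which every activation lasts for time $T$.

Fix a controller that guarantees $\rho$. We construct a closed-loop solution of the decoy over $R$ periods, one dwell interval at a time. Suppose that it has been constructed up to the beginning of an interval. Let $L_j$ be the span of the values of $v$ at the beginnings of all activations of subsystem $j$ so far, including the present interval if it belongs to $j$. Then $\dim L_j\le R$, and Step 2 provides an admissible plant satisfying (\ref{eqn: agree}).

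During an activation of subsystem $j<s$, the vector $v$ is only rescaled, whatever the input. It therefore stays in $L_j$, where the admissible plant and the decoy have the same equations. Subsystem $s$ is common to both plants. Hence the trajectory constructed so far is a closed-loop solution of the admissible plant. It can be continued over the present interval, and for the same reason the continuation also solves the decoy.

After $R$ periods we have a trajectory of the decoy that is also a closed-loop solution of an admissible plant. In particular, $\|z\|\le\rho$ along it.

\textit{Step 4: growth.} In the decoy, $(v_0,y)$ obeys a positive linear system on which the input has no effect, so these coordinates stay nonnegative. If an activation of subsystem $s$ begins with $y_{q-1}=Y$, it ends with $v_0\ge\exp(-1)Y$. The next activation then ends with
\begin{equation*}
y_{q-1}\ge\exp(-2)\frac{\delta g^{q-1}}{(q-1)!}\,Y\ge\frac{c\,\gamma}{s^{1/r}T}\,Y.
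\end{equation*}
There are $(s-1)R$ such pairs of activations, which proves (\ref{eqn: lower}).
\end{proof}

\begin{remark}
The example can be realized with state-dependent switching and known convex regions. Add two states $\dot\zeta=-\zeta+d_\zeta$, $\zeta(0)=0$, and choose distinct unit vectors $a_1,\dots,a_{s-1}\in\R^2$. Activate subsystem $s$ when $\max_ja_j^T\zeta\le1/20$, and otherwise the first maximizing index. A disturbance with $\|d_\zeta\|\le1$ can move $\zeta$ out and back along each $a_j$ so as to produce the periodic sequence. The nominal gain is then at most $\gamma+1$, and the proof is unchanged.
\end{remark}

Combining the three theorems gives the precise form of (\ref{eqn: law}).

\begin{corollary}
\label{cor: main}
Fix $n\ge3$ and $p\ge1$. In (i) and (ii), let $\tau=\gamma^\beta$ with a fixed $\beta\in[0,1)$, assume $p\ge n-2$, and let $\gamma\to\infty$.
\begin{enumerate}
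\item[(i)] For fixed $s\ge2$, every limit point of $\ln\rho_s^*/(sn\ln\gamma)$ lies in
\begin{equation*}
\Big[1-\beta-\frac1s-\frac3{\sqrt n},\ \ 1-\beta+\frac{17}{\sqrt s}+\frac1n\Big].
\end{equation*}
\item[(ii)] Every limit point of $\ln\ln\rho_\infty^*/(n\ln\gamma)$ lies in $[1-\beta-3/\sqrt n,\ 1-\beta]$. If $\beta\ge1/2$, every limit point of $\ln\ln\rho_\infty^*/\ln(\gamma/\tau)$ lies in $[n-2,n]$.
\item[(iii)] For any number of inputs, $\rho_\infty^*\le C\gamma^{2n+6}$ if $\tau\ge\gamma$. If $\tau=\gamma^\beta$ with a fixed $\beta\in[0,1)$, then $\rho_\infty^*\ge\exp(c\gamma^{\min\{1-\beta,1/2\}})$ for all large $\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\tau=\gamma^\beta$, the quantities $\mu$ and $\gamma/T$ are within constant factors of $\gamma^{1-\beta}$ and $\gamma^{1-\max\{\beta,1/q\}}$, respectively.

(i) Theorem \ref{thm: upper} with $r=\lceil n/\sqrt s\rceil$ bounds the limit points from above by
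\begin{equation*}
(1-\beta)\Big(1+\frac rn\Big)+\frac{16n}{rs}\le1-\beta+\frac{17}{\sqrt s}+\frac1n.
\end{equation*}
Theorem \ref{thm: lower} with $r=1$ and $q=\lceil\sqrt n\rceil$ has $m=n-q$. It bounds them from below by
\begin{equation*}
\Big(1-\frac1s\Big)\Big(1-\frac qn\Big)\Big(1-\max\Big\{\beta,\frac1q\Big\}\Big)\ge1-\beta-\frac1s-\frac3{\sqrt n}.
\end{equation*}

(ii) Theorem \ref{thm: many} gives $\ln\rho_\infty^*\le C\ln\gamma+C\mu^n\ln(2\mu)$, which proves the upper bounds. In Theorem \ref{thm: lower}, take $r=m$ and $s=\lfloor(c\gamma/(3T))^m\rfloor$, with the constant $c$ of (\ref{eqn: lower}). For large $\gamma$, we have $s\ge2$ and the base in (\ref{eqn: lower}) is at least $3$. Hence
\begin{equation}
\label{eqn: double}
\ln\rho_\infty^*\ge\Big(\frac{c\gamma}{3T}\Big)^m-2.
\end{equation}
The choices $q=\lceil\sqrt n\rceil$ and $q=2$ give the two lower bounds.

(iii) If $\tau\ge\gamma$, then $\mu\le1+n2^n$, and Theorem \ref{thm: many} gives the first statement. The second follows from (\ref{eqn: double}) with $q=2$, whose derivation needs only $m\ge1$.
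\end{proof}

\section{Conclusion}

We have bounded from both sides the best worst-case performance guarantee of deterministic adaptive control for switched linear systems with measured state and switching signal. Under matching, unknown parameters cost nothing. Without matching, and with at least $n-2$ inputs, the cost is $(\gamma/\tau)^{sn}$ to leading order in the exponent, and it saturates at a doubly exponential level as $s$ grows. For every $n\ge3$, a guarantee that is polynomial in $\gamma$ and uniform in $s$ exists for $\tau=\gamma^\beta$, $\beta\ge0$, exactly when $\beta\ge1$.

The worst-case plants contain unactuated subsystems, so the lower bound does not address classes with a uniform controllability margin. The results also leave open the exact exponents for fixed $n$ and $s$, the leading order with few inputs, and upper bounds for unmeasured switching instants or $\tau<1$.

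\appendix

\section{Proof of Proposition \ref{thm: matched}}
\label{apd: matched}

\begin{proof}
Assume $\kappa<1$ and put $R=2\gamma+1$. By (\ref{eqn: pair}), the tuples of nominal gains of the plants in question form a bounded set. Choose elements $K^{(1)},\dots,K^{(N)}$ of this set such that every element is within $\eta$ of one of them in each subsystem.

The controller applies $u=K^{(l)}_\sigma e$, starting with $l=1$. It monitors
\begin{equation*}
\omega(t)=e(t)-e(0)-\int_0^tA_{m\sigma}e,\qquad\dot\omega=d+B_\sigma(K_\sigma^{(l)}-K_\sigma)e.
\end{equation*}
At every positive multiple $t$ of a step $h$, it tests whether $\|\omega(t)-\omega(t-h)\|\le(1+\eta R)h$. If the test fails, it increases $l$ by one.

Consider an interval $[0,t]$ on which $\|e\|\le R$. A candidate within $\eta$ of the true gains passes every test, so fewer than $N$ tests fail. Moreover, $\|\dot\omega\|\le L=1+2\gamma R$. Write $\omega=\omega_1+\omega_2$ with $\omega_1(0)=0$, where $\dot\omega_1$ is the average of $\dot\omega$ on each completed window that passed the test and is zero elsewhere. Then
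\begin{equation*}
\|\dot\omega_1\|\le1+\eta R,\qquad\|\omega_2\|\le(N+2)Lh.
\end{equation*}
The signal $\xi=e-\omega_2$ satisfies $\dot\xi=A_{m\sigma}\xi+A_{m\sigma}\omega_2+\dot\omega_1$ and $\xi(0)=e(0)$. Every $K^{(l)}$ is the nominal gain of a plant with closed-loop matrices $A_{mi}$, so (\ref{eqn: nominal}) bounds $(\xi,K^{(l)}_\sigma\xi)$ for every $l$. Using $\|A_{mi}\|\le\gamma$ and $\|(\omega_2,K_\sigma^{(l)}\omega_2)\|\le\gamma\|\omega_2\|$, we obtain
\begin{equation*}
\|z\|\le\gamma(2+\eta R)+\gamma(1+\gamma)(N+2)Lh\quad\text{on }[0,t].
\end{equation*}
Choose first $\eta$ and then $h$ so that the right-hand side is at most $2\gamma+\kappa<R$. By continuity, $\|e\|$ never reaches $R$, and the bound holds for all times.
\end{proof}

\section{Proof of Lemma \ref{thm: experiment}}
\label{apd: experiment}

\begin{proof}
Both $\Theta$ and $\hat\Theta$ are consistent, so $\|\Delta z\|\le2$ almost everywhere during the experiment. Let $z^0$ be the response of the true subsystem to the same initial state and input with $d=0$. Then $\|z-z^0\|\le\exp(1/2)-1\le1$. Hence $\varphi=\Delta z^0$ satisfies $\|\varphi\|\le4$.

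On each of the $p+1$ parts, the input is constant. There, $\varphi$ solves the scalar-coefficient differential equation with characteristic polynomial $\lambda\det(\lambda I-A)$. These monic polynomials of degree $n+1$ range over a compact set, and a nonzero solution cannot vanish on an interval. By compactness, the one-sided derivatives of $\varphi$ of orders $0,\dots,n$ at the endpoints of each part are bounded by $C\sup\|\varphi\|\le4C$.

At $t_k$, the $j$-th derivative equals $\Delta_AA^je_k$. When the input jumps by $\epsilon b$, the function $\varphi$ jumps by $\epsilon\Delta_Bb$, and its derivative of order $j+1$ jumps by $\epsilon\Delta_AA^jBb$. The jump directions $b_1,b_2-b_1,\dots,b_p-b_{p-1}$ form a fixed basis of $\R^p$. This proves (\ref{eqn: accuracy}) with $\theta=c_1/\epsilon$.
\end{proof}

\section{Proof of Lemma \ref{thm: emulation}}
\label{apd: emulation}

\begin{proof}
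Shift time so that $t_k=0$.

\textit{Step 1: the reference.} Write $\exp(\hat At)=\sum_{j<n}a_j(t)\hat A^j$, where the $a_j$ are the fundamental solutions of the scalar equation with characteristic polynomial $\det(\lambda I-\hat A)$. The model state at time $1$ depends on the input only through the moments
\begin{equation*}
\int_0^1a_j(1-t)u^r(t)\,\mathrm dt,\qquad 0\le j<n.
\end{equation*}
The $a_j$ are linearly independent on $[0,\frac12]$. By compactness of $\{\|\hat A\|\le1\}$, their Gram matrix on this interval has an inverse of norm at most $C$.

On $[\frac12,1)$, choose $u^r(t)=\sum_ja_j(1-t)h_j$ with $h_j\in\R^p$ such that the total moments equal those of the input $\hat K\exp(\hat A_ct)e_k$. Then $e^r(1)=\exp(\hat A_c)e_k$, and we continue by (\ref{eqn: reference}). Since $\|e_k\|\le\mu\epsilon\le C\gamma\epsilon$, we have
\begin{equation}
\label{eqn: zr}
\|z^r(t)\|\le C(\epsilon+\gamma\|e_k\|)\le C\gamma^2\epsilon,\qquad t\ge0.
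\end{equation}

\textit{Step 2: the tracking error.} Fix a time $t$ in the dwell interval. Let $Z$ and $W$ be the suprema of $\|z\|$ and $\|d+\Delta z\|$ on $[0,t]$. They are finite because the closed loop is affine on each phase. The difference $e-e^r$ starts at zero and is driven by $d+\Delta z$. Its system matrix is $\hat A$ until time $\frac12$ and $\hat A_c$ afterwards. It has norm at most $W$ during the experiment, so (\ref{eqn: nominal}) for the model and (\ref{eqn: zr}) give
\begin{equation}
\label{eqn: tracking}
\|z-z^r\|\le2\gamma W\ \text{ on }[0,t],\qquad Z\le C\gamma^2\epsilon+2\gamma W.
\end{equation}

\textit{Step 3: the model error.} Let $K$ be the nominal gain of the true subsystem, which is used only in the analysis. Put $J\xi=(\xi,K\xi)$ and $\upsilon=u-Ke$, so that $\|\upsilon\|\le2\gamma Z$. For $t'\le t$,
\begin{equation}
\label{eqn: variation}
z(t')=J\exp(A_ct')e_k+\int_0^{t'}J\exp(A_c(t'-h))\big(B\upsilon(h)+d(h)\big)\,\mathrm dh+(0,\upsilon(t')).
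\end{equation}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A_c$. The formula of \citet{putzer} states that
\begin{equation*}
\exp(A_ch)=\sum_{j<n}\psi_j(h)P_j,\qquad P_j=\prod_{l=1}^j(A_c-\lambda_lI),
\end{equation*}
where $\psi_j$ is the convolution on $[0,\infty)$ of the functions $\exp(\lambda_lh)$, $l=1,\dots,j+1$. By (\ref{eqn: pair}), both $\sup|\psi_j|$ and $\int_0^\infty|\psi_j|$ are at most $(2\gamma)^n$.

Expand $P_j\xi$ using $A_c=A+BK$. The terms without a factor $BK$ are multiples of $A^i\xi$, $i\le j$, with coefficients bounded by $C\gamma^j$. Every other term has the form $A^iB\xi'$ with $i<j$ and $\|\xi'\|\le C\gamma^j\|\xi\|$. In addition, $\|KP_j\xi\|\le C\gamma^{j+1}\|\xi\|$. With $\theta=1/\Gamma$, the accuracy (\ref{eqn: accuracy}) therefore implies
\begin{equation*}
\|\Delta JP_j\xi\|\le C\gamma^n\Big(\max_{i<n}\|\Delta_AA^i\xi\|+\theta\|\xi\|\Big).
\end{equation*}
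For $\xi=e_k$, this is at most $C\gamma^n\theta(\epsilon+Z)$. For $\xi=B\upsilon$, it is at most $C\gamma^{n+1}\theta Z$.

Now multiply (\ref{eqn: variation}) by $\Delta$. The contribution of $d$ is at most $2\gamma$ by (\ref{eqn: nominal}), and the last term contributes at most $2\gamma\theta Z$. Hence
\begin{equation}
\label{eqn: residual}
W\le3\gamma+C\gamma^{2n+1}\theta(\epsilon+Z).
\end{equation}

\textit{Step 4: conclusion.} Insert (\ref{eqn: tracking}) and $\theta=1/(c_2\gamma^{2n+4})$ into (\ref{eqn: residual}). This gives
\begin{equation*}
W\le3\gamma+\frac{C}{c_2}\Big(\frac{\epsilon}{\gamma}+W\Big),
\end{equation*}
where $C$ does not depend on $c_2$. For sufficiently large $c_2$, it follows that $W\le6\gamma+\epsilon/(8\gamma)$. Since $\epsilon\ge\Gamma\ge48\gamma^2$, we obtain
\begin{equation*}
\|z-z^r\|\le12\gamma^2+\epsilon/4\le\epsilon/2.
\end{equation*}
The time $t$ was arbitrary. The bound on $z$ follows from (\ref{eqn: zr}), and (\ref{eqn: exit}) follows from (\ref{eqn: reference}), the continuity of $e$ and $e^r$, and $t_{k+1}-t_k\ge1$.
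\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori and Szepesv\'ari(2011)]{abbasi}
Abbasi-Yadkori, Y., Szepesv\'ari, C., 2011. Regret bounds for the adaptive control of linear quadratic systems, in: Conference on Learning Theory.

\bibitem[Arabi and Yucelen(2019)]{arabi}
Arabi, E., Yucelen, T., 2019. Set-theoretic model reference adaptive control with time-varying performance bounds. International Journal of Control 92, 2509--2520.

\bibitem[Bechlioulis and Rovithakis(2008)]{bechlioulis}
Bechlioulis, C.P., Rovithakis, G.A., 2008. Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. IEEE Transactions on Automatic Control 53, 2090--2099.

\bibitem[di~Bernardo et~al.(2013)]{dibernardo}
di~Bernardo, M., Montanaro, U., Santini, S., 2013. Hybrid model reference adaptive control of piecewise affine systems. IEEE Transactions on Automatic Control 58, 304--316.

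\bibitem[Bertsekas(1972)]{bertsekas}
Bertsekas, D.P., 1972. Infinite-time reachability of state-space regions by using feedback control. IEEE Transactions on Automatic Control 17, 604--613.

\bibitem[Blanchini and Miani(2008)]{blanchini}
Blanchini, F., Miani, S., 2008. Set-Theoretic Methods in Control. Birkh\"auser.

\bibitem[Chekan et~al.(2026)]{chekan}
Chekan, J.A., Etesami, S.R., Langbort, C., 2026. Regret-guaranteed safe switching: LQR setting with unknown dynamics. arXiv:2606.22223.

\bibitem[Chen et~al.(2021)]{chen2021robust}
Chen, X., Ghai, U., Hazan, E., Megretski, A., 2021. Robust online control with model misspecification. arXiv:2107.07732.

\bibitem[Chen and Hazan(2021)]{chenhazan}
Chen, X., Hazan, E., 2021. Black-box control for linear dynamical systems, in: Conference on Learning Theory, pp. 1114--1143.

\bibitem[Cusumano and Poolla(1988)]{cusumano}
Cusumano, S.J., Poolla, K., 1988. Adaptive control of uncertain systems: A new approach, in: American Control Conference, pp. 355--359.

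\bibitem[Fu and Barmish(1986)]{fu}
Fu, M., Barmish, B.R., 1986. Adaptive stabilization of linear systems via switching control. IEEE Transactions on Automatic Control 31, 1097--1103.

\bibitem[Ho(2026)]{ho}
Ho, D., 2026. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.

\bibitem[Karafyllis and Krstic(2018)]{karafyllis}
Karafyllis, I., Krstic, M., 2018. Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification. IEEE Transactions on Automatic Control 63, 3261--3275.

\bibitem[Kersting and Buss(2017)]{kersting}
Kersting, S., Buss, M., 2017. Direct and indirect model reference adaptive control for multivariable piecewise affine systems. IEEE Transactions on Automatic Control 62, 5634--5649.

\bibitem[Liu and Buss(2021)]{liu}
Liu, T., Buss, M., 2021. Model reference adaptive control of piecewise affine systems with state tracking performance guarantees. arXiv:2103.02910.

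\bibitem[M{\aa}rtensson(1985)]{martensson}
M{\aa}rtensson, B., 1985. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. Systems \& Control Letters 6, 87--91.

\bibitem[Putzer(1966)]{putzer}
Putzer, E.J., 1966. Avoiding the Jordan canonical form in the discussion of linear systems with constant coefficients. American Mathematical Monthly 73, 2--7.

\bibitem[Rotulo et~al.(2022)]{rotulo}
Rotulo, M., De~Persis, C., Tesi, P., 2022. Online learning of data-driven controllers for unknown switched linear systems. Automatica 145, 110519.

\bibitem[Sang and Tao(2012)]{sang}
Sang, Q., Tao, G., 2012. Adaptive control of piecewise linear systems: The state tracking case. IEEE Transactions on Automatic Control 57, 522--528.

\bibitem[Yu et~al.(2023)]{yu}
Yu, J., Ho, D., Wierman, A., 2023. Online adversarial stabilization of unknown networked systems. Proceedings of the ACM on Measurement and Analysis of Computing Systems 7, Article 26.

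\bibitem[Yuan et~al.(2018)]{yuan}
Yuan, S., De~Schutter, B., Baldi, S., 2018. Robust adaptive tracking control of uncertain slowly switched linear systems. Nonlinear Analysis: Hybrid Systems 27, 1--12.

\end{thebibliography}

\end{document}
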